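# Limits of the tuning-free robust nearest shrunken centroids classifier under bounded fourth moments

Claude

*Autonomous unpublished manuscript*

**Abstract:** Ren and Mai showed that their robust nearest shrunken centroids classifier selects variables consistently under bounded fourth moments when $\log p=o(n)$. They conjectured that its tuning-free variant (TF-RNSC) behaves similarly, and doubted that the ordinary classifier (NSC) does. Under their assumptions, we determine up to constants the worst-case signal strength needed for exact selection by a family containing both methods, subject to a growth condition on the family's parameter. With $q\le p/2$ relevant variables, NSC needs $\sqrt{\log p/n}\,\{1+(q/n)^{1/4}\}$, so it is rate optimal exactly when $q=O(n)$. TF-RNSC has the conjectured selection property for $n\le p\le n^{(1-\epsilon)\log n}$, but not in general for $p=n^{(1+\epsilon)\log n}$. Along a subsequence of sample sizes, we construct models in which its classification error tends to $1/2$ however it is tuned, while that of NSC tends to $0$. With a different variance estimate and the parameter set to $\log p$, the method attains the Gaussian selection boundary, including its constant.

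**MSC2020 subject classifications:** Primary 62H30; secondary 62G35.

**Keywords and phrases:** Heavy-tailed data, Huber loss, lower bound, nearest shrunken centroids, self-normalization, variable selection.

## 1. Introduction

The nearest shrunken centroids classifier (NSC, [16]) selects variables by thresholding standardized class means. To handle heavy tails, Ren and Mai [13] replaced its sample moments with Huber estimates. Under bounded fourth moments and mild regularity conditions, their classifier (RNSC) recovers the relevant variables when $\log p=o(n)$ and the mean differences are of larger order than $\sqrt{\log p/n}$.

Their analysis leaves two questions open. They introduce a variant, TF-RNSC, whose Huber parameters are chosen by the tuning-free equations of [17], and conjecture that it has similar theoretical properties [13, Section 3]. They also remark, after their Theorem 1, that NSC is unlikely to share the selection property of RNSC.

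We settle both questions for variable selection with one theorem. The tuning-free equations contain a parameter $z$. Taking $z$ to be the logarithm of the class size gives TF-RNSC, and taking $z=1$ gives NSC. Under a growth condition on $z$, we prove matching upper and lower bounds on the signal strength needed in the worst case.

NSC turns out to be rate optimal whenever there are $O(n)$ relevant variables. The conjectured selection property of TF-RNSC, in contrast, is lost at $\log p\approx\log^2n$. With many relevant variables this happens for all large $n$. With a single relevant variable it happens when the logarithm of a class size lies just above an integer. We also give an example in which TF-RNSC predicts no better than guessing, and we show how to repair the selection step. Our unfavorable noise laws depend on $n$, as the uniform assumptions of [13] allow.

Several earlier works are related.

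- The tuning-free equations are a form of Huber's Proposal 2 [9]. The bounds in [17] have failure probabilities exponential in $z$, so for the default $z$ a union bound covers only polynomially many variables. The connection between breakdown and tail behavior is classical [8].
- Self-normalized sums are known to have light tails under weak moment conditions [15, 10], and [3] develops this for high-dimensional $t$-statistics. Our upper bounds use this idea. Selection consistency of $t$-statistics was proved in [5] under exponential moment conditions, for $\log p$ of smaller order than $n^{1/3}$.
- The authors of [11] point out that self-normalization does not prevent a large denominator. They analyze studentized trimmed means whose trimming grows with the confidence level. A rank-based tuning-free approach to multiple testing is given in [6].
- The Gaussian boundary for exact selection is known [2, 7].

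To our knowledge, neither the threshold below nor the failure of TF-RNSC has been established before.

Section 2 defines the methods, Section 3 states the results, and Section 4 discusses them. Proofs are in the Appendix.

## 2. Methodology

### 2.1. The tuning-free family

We observe $(Y_i,\mathbf X_i)$, $i\le n$, with $Y_i\in\{1,\dots,K\}$ and $\mathbf X_i\in\mathbb R^p$. Class $k$ has index set $\mathcal C_k$, size $n_k$ and proportion $\hat\pi_k=n_k/n$. Write $\psi_r(x)=\operatorname{sign}(x)\min(|x|,r)$. The Huber loss $f_r$ is given by $f_r(0)=0$ and $f_r'=2\psi_r$.

For data $Z_1,\dots,Z_m$ and a parameter $z\ge1$, the tuning-free estimate $\alpha$ and its clipping level $r>0$ solve
$$\sum_{i=1}^m\psi_r(Z_i-\alpha)=0,\qquad \sum_{i=1}^m\psi_r(Z_i-\alpha)^2=zr^2.\tag{1}$$
This is the system of [17]. Its restatement in display (14) of [13] omits the factor $r^2$.

Fix $z_1,\dots,z_K$. Let $(\tilde X_{jk},r_{jk})$ solve (1) for $\{X_{ij}\}_{i\in\mathcal C_k}$ with $z=z_k$. Let $\tilde Q_{jk}$ be the estimate obtained in the same way from $\{X_{ij}^2\}_{i\in\mathcal C_k}$. With $m_k=\sqrt{1/n_k-1/n}$, put
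$$\tilde X_j=\sum_k\hat\pi_k\tilde X_{jk},\qquad \tilde S_j^2=\sum_k\hat\pi_k(\tilde Q_{jk}-\tilde X_{jk}^2),\qquad \tilde d_{jk}=\frac{\tilde X_{jk}-\tilde X_j}{m_k\tilde S_j}.$$
Variables with $\tilde S_j^2\le0$ are discarded. The shrunken centroids are $\hat X_{jk}=\tilde X_j+m_k\tilde S_j\operatorname{sign}(\tilde d_{jk})(|\tilde d_{jk}|-\Lambda)_+$, and the classifier is
$$\hat\delta_{\Lambda,h}(\mathbf x)=\arg\min_k\ \sum_jf_h\Big(\frac{x_j-\hat X_{jk}}{\tilde S_j}\Big)-2\log\hat\pi_k.$$
The variables whose shrunken centroids are not all equal form the selected set
$$\hat{\mathcal D}_\Lambda=\{j:t_j>\Lambda\},\qquad t_j=\max_k|\tilde d_{jk}|.$$

TF-RNSC is the case $z_k=\log n_k$. When $z_k=1$, nothing is clipped (Lemma 1), and $h=\infty$ gives NSC. The pooled variance then has divisor $n$ in place of $n-K$, which affects none of our results.

### 2.2. A self-normalized variant

Solving (1) for the centroid already produces a scale estimate. We call the method *self-normalized* when $\tilde S_j^2$ is replaced by
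$$\hat S_j^2=\frac1n\sum_kz_kr_{jk}^2.$$
This is the pooled variance of the clipped observations, in the spirit of the Winsorized $t$-statistic [4]. For $z_k=1$ it again gives NSC.

## 3. Theoretical results

We use the model of [13]:
$$\mathbf X_i=\boldsymbol\mu_{Y_i}+\boldsymbol\varepsilon_i.$$
The noise vectors are i.i.d., centered and independent of the labels. Their coordinates may be dependent and have variances $\sigma_j^2$. The number $K\ge2$ is fixed, and we condition on the labels unless stated otherwise. For all $j$ and $k$ we assume:

- (A1) $|\mu_{jk}|\le\zeta$.
- (A2) $0<u\le\sigma_j\le U$.
- (A3) $n_k\ge c_1n$, where $c_1>0$.
- (A4) $\varepsilon_{ij}$ has a density bounded by $V$.
- (A5) $\mathrm E\varepsilon_{ij}^4\le\kappa^2$.

To accommodate our examples, we take $\zeta\ge1$, $u\le1/2$, $U\ge2$, $V\ge1/2$ and $\kappa\ge3$.

Let $\mathcal D$ be the set of $j$ for which $\mu_{j1},\dots,\mu_{jK}$ are not all equal. Let $N_0$ be the smallest nonzero value of $|\mu_{jk}-\mu_{jk'}|$. Denote by $\mathcal P(N)$ the models satisfying (A1)–(A5) with $|\mathcal D|=q$ and $N_0\ge N$. Throughout,
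$$n\to\infty,\qquad p\to\infty,\qquad \log p=o(n),\qquad 1\le q\le p/2.$$

Write $z_k=\ell_k+\gamma_k$ with $\ell_k$ an integer and $0<\gamma_k\le1$. Our growth condition is

- (B) $1\le z_k\le\log p$ and $z_k^2/\gamma_k=o(n)$ for every $k$.

Define
$$a_k=\min\Big\{\frac{z_k}{\sqrt{\gamma_k}},\ \sqrt{z_k}\Big(\frac{z_k\,p^{1/z_k}}{n}\Big)^{1/4}\Big\},\qquad b_k=\Big\{\frac{z_k}{n}\Big(\frac q{\gamma_k}\Big)^{1/\lceil z_k\rceil}\Big\}^{1/4},$$
and
$$\Lambda_*=\sqrt{\log p}+\max_ka_k,\qquad S_*=1+\max_kb_k,\qquad N_*=\frac{\Lambda_*S_*}{\sqrt n}.$$

**Theorem 1.** *Assume (A1)–(A5) and (B), and consider the method of Section 2.1. For every $\delta\in(0,1)$ there are $c,C>0$, depending only on $\delta$, $K$ and the constants in (A1)–(A5), such that the following hold for large $n$.*

1. *If $C\Lambda_*\le\Lambda\le\sqrt nN/(CS_*)$, then $\Pr(\hat{\mathcal D}_\Lambda=\mathcal D)\ge1-\delta$ for every model in $\mathcal P(N)$. Such a $\Lambda$ exists when $N\ge C^2N_*$.*
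2. *If $0<N\le\min(1,cN_*)$, then some model in $\mathcal P(N)$, with independent symmetric noise coordinates, satisfies*
$$\Pr(\hat{\mathcal D}_\Lambda=\mathcal D\text{ for some }\Lambda\ge0)\le\delta.$$

Part 2 covers every data-driven choice of $\Lambda$, including cross-validation.

The factor $S_*$ measures how far outliers can inflate the estimated scale of a relevant variable. The factor $\Lambda_*$ measures how large the statistic of an irrelevant variable can be. To see where $a_k$ comes from, place $\ell$ remote outliers on one side of a class of size $m$. They use up all but $\gamma$ of the budget $z$ in (1), which forces $r$ up to order $\sqrt{m/\gamma}$. The centroid then moves by about $z/\sqrt\gamma$ standard errors, while the separately clipped second moment changes by $o(1)$. In NSC, the same outliers would enlarge the denominator as well.

**Corollary 1.** *For NSC, Theorem 1 holds with*
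$$N_*\asymp\sqrt{\frac{\log p}n}\Big\{1+\Big(\frac qn\Big)^{1/4}\Big\}.$$
*In particular, if $q=O(n)$ and $\sqrt{\log p}\ll\Lambda\ll\sqrt nN_0$, then $\Pr(\hat{\mathcal D}_\Lambda=\mathcal D)\to1$.*

Thus RNSC improves the worst-case selection rate of NSC only when $q/n$ is unbounded. The next result identifies the members of the family that keep the rate of NSC in sparse problems.

**Corollary 2.** *Let all classes use the same $z\ge1$, with $z^2/\gamma=o(n)$, and let $q\le n$. Then $N_*\asymp\sqrt{\log p/n}$ for every sequence $p$ with $z\le\log p=o(n)$ if and only if $z/\gamma=O(\log n)$.*

More clipping can therefore do harm even when $z$ is an integer. For $z=\lceil n^{1/3}\rceil$, $\log p\sim3z\log n$ and $q=1$, the threshold is of order $n^{-1/6}$, against $n^{-1/3}\sqrt{\log n}$ for NSC.

We now turn to the conjecture, with random labels as in [13].

**Corollary 3.** *Let the labels be i.i.d. with fixed class probabilities exceeding $c_1$. Let $z_k=\log n_k$ and $p\ge n$. Fix $\epsilon\in(0,1)$, $x>1$ and $\phi\in(0,1/2)$. With probability tending to one, (A3), (B) and the following statements hold.*

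1. *If $\log p\le(1-\epsilon)\log^2n$, then $\Lambda_*\asymp\sqrt{\log p}$ and $S_*\asymp1$. Hence TF-RNSC is selection consistent when $\sqrt{\log p}\ll\Lambda\ll\sqrt nN_0$.*
2. *If $\log q\ge x\log^2n$, then $N_*\ge n^{(x-1)/4-o(1)}\sqrt{\log p/n}$.*
3. *Suppose there are two equally likely classes, $n=2\lceil e^\ell+e^{(1-\phi)\ell}\rceil$ for integers $\ell\to\infty$, and $\log p\sim x\log^2n$. Then, even for $q=1$,*
$$N_*\ge n^{\min\{\phi/2,\,(x-1)/4\}-o(1)}\sqrt{\log p/n}.$$

By part 2 of Theorem 1, each of the last two statements disproves the analogue of [13, Theorem 1] for TF-RNSC. The failure can also destroy prediction. Let $\operatorname{Err}$ denote the misclassification probability given the training data.

**Theorem 2.** *Take i.i.d. labels from two equally likely classes. For integers $\ell\to\infty$, let*
$$n=2\lceil e^\ell+e^{3\ell/5}\rceil,\qquad p=\lceil n^{3\log n}\rceil,\qquad q=\lceil n^{3/4}\rceil.$$
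*Let $\mu_{j1}=n^{-1/3}$ for $j\le q$, with all other means zero. Let the noise coordinates be i.i.d. copies of $\xi+J$, where $\xi$ is uniform on $[-1,1]$ and, independently, $J$ equals each of $\pm n^{3/4}$ with probability $n^{-3}/2$ and is zero otherwise.*

*Then (A1), (A2), (A4) and (A5) hold. The error of NSC with $\Lambda=\log^2n$ tends to zero in probability, whereas TF-RNSC satisfies*
$$\inf_{\Lambda\ge0,\ 0<h\le\infty}\operatorname{Err}(\hat\delta_{\Lambda,h})\to\frac12\quad\text{in probability}.$$

Finally, we consider the repair of Section 2.2. Put $\bar\mu_j=\sum_k\hat\pi_k\mu_{jk}$ and
$$\theta_{jk}=\frac{\mu_{jk}-\bar\mu_j}{m_k\sigma_j},\qquad \theta_0=\min_{j\in\mathcal D}\max_k|\theta_{jk}|,\qquad \theta_*=\sqrt{2\log p}+\sqrt{2\log q}.$$

**Theorem 3.** *Assume (A1)–(A5) and fix $\epsilon\in(0,1)$.*

1. *Let $1\le z_k\le\log p$ for all $k$. Suppose either that $q=o(n)$ or that $\log q=o\{z_k\log(n/z_k)\}$ for all $k$. The self-normalized method with $\Lambda=(1+\epsilon/2)\sqrt{2\log p}$ has $\Pr(\hat{\mathcal D}_\Lambda=\mathcal D)\to1$, uniformly over models with $\theta_0\ge(1+\epsilon)\theta_*$.*
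2. *For any sequence of selectors, there are models with $N(0,\mathbf I_p)$ noise and $\theta_0\ge(1-\epsilon)\theta_*$ under which the probability of exact selection tends to zero.*

Part 2 is the known Gaussian boundary [2, 7], and we include its short proof. Part 1 shows that this boundary is attained under four moments by NSC when $q=o(n)$. It is attained with $z_k=\log n_k$ when $p\ge n$ and $\log q=o(\log^2n)$, and with $z_k=\log p$ for every $q\le p/2$. None of these methods needs to know the constants in (A1)–(A5).

## 4. Discussion

Estimating a numerator and a denominator robustly, but separately, can remove the protection that self-normalization gives to their ratio. Variance estimates of the same form are used in robust multiple testing [18], so the effect may be worth examining there when the Huber parameters are chosen by (1).

Our results are worst-case statements. For a particular noise law, clipping can improve efficiency, as the simulations in [13] illustrate. Theorem 1 does not cover parameters outside (B), and Theorem 2 is our only result about prediction.

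## Appendix A: Proof of theoretical results

Write $L=\log p$. The constants $c,C>0$ may change between occurrences, and $n$ is always large. We use two standard bounds [1].

- A binomial variable with mean $\lambda$ is at least $x>0$ with probability at most $(e\lambda/x)^x$.
- (Bernstein) A sum of independent centered variables bounded by $B$, with total variance $v$, exceeds $\sqrt{2vx}+Bx$ in absolute value with probability at most $2e^{-x}$.

### A.1. Necessary lemmas

For a solution of (1), write $\psi_i=\psi_r(Z_i-\alpha)$, and call $i$ *clipped* if $|Z_i-\alpha|\ge r$. As before, $z=\ell+\gamma$. Put $\nu=\ell+1=\lceil z\rceil\le2z$.

**Lemma 1.** *Let $Z_1,\dots,Z_m$ be distinct and $1\le z\le m/4$. Then (1) has a unique solution, and at most $\ell$ points are clipped. For any $t\in\mathbb R$ and any index set $G$ of size $g<m$,*
$$\Big(z-g-\frac{g^2}{m-g}\Big)r^2\le\sum_{i\notin G}(Z_i-t)^2.\tag{2}$$
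*In particular, if $g\le\ell$ and $z^2/(m-z)\le\gamma/2$, then*
$$(z-g)r^2\le2\sum_{i\notin G}(Z_i-t)^2.\tag{3}$$
*If $G$ contains all clipped points, then*
$$(m-g)(\alpha-t)=\sum_{i\notin G}(Z_i-t)+\sum_{i\in G}\psi_i.\tag{4}$$

*Proof.* The solutions are the stationary points of the convex function $\sum_irf_1((Z_i-\alpha)/r)+zr$. This function is coercive and extends continuously to $r=0$, where its right derivative in $r$ is at most $z-(m-1)<0$. Hence a solution exists.

The second equation in (1) allows at most $z$ clipped points, so at least two points are unclipped. One of these differs from $\alpha$, so strictly fewer than $z$ points are clipped. The terms $(Z_i-\alpha)^2/r$ of two unclipped points have a sum with positive definite Hessian, which gives uniqueness.

Let $\bar\psi$ be the average of $\psi_i$ over $i\notin G$. The first equation in (1) gives $|\bar\psi|\le gr/(m-g)$, and therefore
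$$zr^2\le gr^2+\frac{g^2r^2}{m-g}+\sum_{i\notin G}(\psi_i-\bar\psi)^2.$$
The last sum is at most $\sum_{i\notin G}\{\psi_i-\psi_r(t-\alpha)\}^2\le\sum_{i\notin G}(Z_i-t)^2$. This proves (2), and (3) follows because $z-g\ge\gamma$. Identity (4) restates the first equation in (1). □

In the rest of this subsection, $X_i=\mu+\varepsilon_i$, $i\le m$, are the values of one variable in one class, so $m\asymp n$. Let $(\alpha,r)$ and $(Q,r')$ solve (1) for the $X_i$ and the $X_i^2$, respectively. Put $s^2=zr^2/m$. We drop the class index from $a_k$ and $b_k$.

Let $C_0=\zeta+3U$ and $c_0=1/(8V)$. Call the sample *regular* if:

- the $X_i^2$ are distinct;
- more than $3m/4$ points lie in $[-C_0,C_0]$;
- no interval of length $c_0$ contains more than $m/4$ points.

The interval $[-C_0,C_0]$ has probability at least $8/9$, and an interval of length $c_0$ has probability at most $1/8$. By the Dvoretzky–Kiefer–Wolfowitz inequality with deviation $1/20$, a sample is irregular with probability at most $2e^{-m/200}$. Hence all $pK$ samples are regular with probability tending to one.

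**Lemma 2.** *Suppose the sample is regular and $1\le z=o(m)$.*

(a) *We have $s\ge c$ and $|\alpha|+|\mu|\le Cs$. For a constant $c_2>0$, no point with $|\varepsilon_i|\le c_2\sqrt{m/z}$ is clipped in the equations for $(\alpha,r)$.*

(b) *We have $0<Q\le Cr'\sqrt{z/m}\le r'$ and*
$$\sum_i\min(X_i^2,r')\le mQ\le\sum_i\min(X_i^2,2r').\tag{5}$$
*If $I$ indexes the $\ell$ largest $|X_i|$, then $\sum_{i\notin I}X_i^2\le mQ$.*

(c) *If also $z^2/\gamma=o(m)$, then $r^2\le2mQ/\gamma$ and $c\le Q\le C(Q-\alpha^2)$.*

*Proof.* (a) Since $\sum_i\psi_i^2=ms^2$ and $2s\le r$, at least $3m/4$ points lie within $2s$ of $\alpha$. Regularity gives $4s\ge c_0$ and $|\alpha|\le C_0+2s$. Thus $r\ge c\sqrt{m/z}$ and $|\alpha-\mu|=o(r)$, which proves the last claim.

(b) More than $3m/4$ of the squares lie in $[0,C_0^2]$, and no interval of length $c_0^2$ contains more than $m/2$ of them. The argument for (a) therefore gives the upper bound on $Q$. Also $Q>0$, by the first equation in (1). Since $Q\le r'$, that equation reads
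$$mQ=\sum_i\min(X_i^2,\rho^2),\qquad \rho^2=Q+r'\in[r',2r'].$$
This gives (5). At most $\ell$ squares reach $\rho^2$, which gives the claim about $I$.

(c) The bound on $r$ is (3) with $G=I$ and $t=0$. Let $W_i=\psi_\rho(X_i)$, with average $\bar W$ and variance $s_W^2=Q-\bar W^2$. At least $3m/4$ of the $W_i$, and so at least $m/2$ of the $X_i$, lie within $2s_W$ of $\bar W$. Regularity gives $s_W\ge c_0/4$ and $|\bar W|\le C_0+2s_W$. Hence $c\le Q\le Cs_W^2$.

The numbers $\alpha+\psi_i$ average to $\alpha$, are at most $2r$ in absolute value, and differ from $W_i$ for at most $2z$ indices. By the Cauchy–Schwarz inequality,
$$m|\alpha-\bar W|\le4zr+\sqrt{2zmQ}=o(m\sqrt Q).$$
As $|\bar W|\le\sqrt Q$, we obtain $Q-\alpha^2=s_W^2+o(Q)\ge cQ$. □

**Lemma 3.** *Assume (B) and fix $\delta>0$. Outside an event of probability $\delta/p$, a regular sample satisfies $|\alpha-\mu|\le C(\sqrt L+a)\sqrt{Q/m}$.*

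*Proof.* Let $\tau=c_2\sqrt{m/L}$ and $G=\{i:|\varepsilon_i|>\tau\}$. Since $z\le L$, the set $G$ contains all clipped points. We have $\mathrm E|G|\le CL$ and $|\mathrm E\sum_{i\notin G}\varepsilon_i|\le mU^2/\tau$. By Bernstein's inequality, except with probability $4p^{-2}$,
$$|G|\le CL,\qquad\Big|\sum_{i\notin G}\varepsilon_i\Big|\le C\sqrt{mL}.$$
Apply (4) with $t=\mu$. On $G\setminus I$, use $|\psi_i|\le|X_i|+\sqrt Q$ and the Cauchy–Schwarz inequality. On $I$, use $|\psi_i|\le r$. This gives
$$m|\alpha-\mu|\le C\sqrt{mLQ}+2zr.\tag{6}$$
Lemma 2(c) yields $zr\le(z/\sqrt\gamma)\sqrt{2mQ}$, which accounts for the first term in the definition of $a$.

For the second term, let $M$ be a large constant and set
$$d=\frac{z^2}{2L}\le\frac z2,\qquad k_0=\lceil z-d\rceil,\qquad T=M\Big(\frac{mp^{1/z}}z\Big)^{1/4}.$$
Let $B=\{i:|X_i|>T\}$ have size $g$. Since $\mathrm EX_i^4\le C$ and $k_0\ge z/2$,
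$$\Pr(g\ge k_0)\le(C/M^4)^{k_0}p^{-k_0/z}\le(C/M^4)^{k_0}\frac{e^{z/2}}p\le\frac\delta{2p}.$$
Otherwise $g<z-d$ and $B\subset I$. Then (3), applied to $B$, gives
$$(z-g)r^2\le2mQ+2(\ell-g)T^2.$$
Hence $r^2\le2mQ/d+2T^2$, and $zr\le2\sqrt{mLQ}+2zT$. Substitute this in (6) and use $Q\ge c$. □

**Lemma 4.** *Assume (B) and fix $\delta>0$. Outside an event of probability $\delta/q$, a regular sample satisfies $Q\le C(1+b^2)$.*

*Proof.* For a large constant $M$, put
$$y=\frac{\log(q/\gamma)}\nu,\qquad R^2=\frac{Mme^y}z,\qquad \omega_i=\min\Big(\frac{2X_i^4}{R^2},1\Big).$$
If $\sum_i\omega_i<z$, apply (3) to the squares with $G=\{i:\omega_i=1\}$ and $t=0$. This gives $(z-g)r'^2\le R^2(\sum_i\omega_i-g)$, so $r'<R$.

We bound the probability of the other case with the elementary symmetric polynomials $e_k$ of the $\omega_i$, following [14]. If $\sum_i\omega_i\ge z$, then $(k+1)e_{k+1}\ge(z-k)e_k$ for $0\le k\le\ell$. Therefore
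$$\nu!\,e_\nu\ge\gamma\,\ell!\ge\gamma\{\nu/(2e)\}^\nu.$$
On the other hand, $\mathrm E(\nu!\,e_\nu)\le(m\mathrm E\omega_1)^\nu\le(Cze^{-y}/M)^\nu$. Markov's inequality gives
$$\Pr\Big(\sum_i\omega_i\ge z\Big)\le(C/M)^\nu/q.$$

Next let $R_1=Re^{-y/4}$. The probability that at least $2\nu$ squares exceed $R_1$ is at most $(Ce^{-y/2}/M)^{2\nu}\le(C/M)^{2\nu}/q$. Since $e^v\le1+2v$ on $[0,1]$, the exponential Markov inequality gives, except with probability $1/(Mq)$,
$$\sum_i\min(X_i^2,R_1)\le2m\mathrm EX_1^2+R_1\log(Mq).$$
Fix $M$ so that the three exceptional probabilities sum to at most $\delta/q$. We have $R_1\log(Mq)\le Re^{-y/4}(\log M+\nu y)\le CzR$. Thus (5) gives $mQ\le Cm+CzR+4\nu R$. Finally, $zR/m\le Cb^2$. □

Our examples have $\varepsilon_i=\xi_i+J_i$ with $|\xi_i|\le1$. We call a nonzero $J_i$ a *jump*, and write $\bar\xi$ for the average of $\xi_i$ over the points without a jump.

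**Lemma 5.** *Assume (B), and consider a regular sample of this form with $|\mu|\le1$.*

(a) *If there is no jump, then $\alpha=\mu+\bar\xi$ and $Q\le4$.*

(b) *If there are exactly $\ell\ge1$ jumps, all equal to $T$, and $T\to\infty$, then $Q\le5$ and*
$$\frac{cz}m\min\big(T,\sqrt{m/\gamma}\big)\le\alpha-\mu-\bar\xi\le\frac{Cz}{\sqrt{m\gamma}}.$$

(c) *Suppose the jumps consist of $\ell$ of absolute value $T$ and one more of absolute value $\gamma^{1/4}T\to\infty$. Then $Q\ge zT^2/(4m)$ and $|\alpha-\mu-\bar\xi|\le CzT/m$.*

*Proof.* Let $G$ be the set of jumps. By Lemma 2(a), points outside $G$ are unclipped, and (4) becomes
$$\alpha-\mu-\bar\xi=\frac1{m-|G|}\sum_{i\in G}\psi_i.\tag{7}$$
Together with (5), this proves (a).

(b) By (3), both $r$ and $r'$ are at most $C\sqrt{m/\gamma}$. This gives the upper bound in the display, and also $Q\le4+2\ell r'/m\le5$. Hence $|\alpha|\le\sqrt5$, and $X_i-\alpha\ge T/2$ for $i\in G$.

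If some jump is unclipped, then $r\ge T/2$. If all are clipped, then $\gamma r^2=\sum_{i\notin G}(X_i-\alpha)^2\ge cm$ by regularity. In both cases $\psi_i\ge c\min(T,\sqrt{m/\gamma})$ on $G$. Now use (7) and $\ell\ge z/2$.

(c) The first $\ell$ jump points have squares at least $T^2/2$, and the last has square at least $\sqrt\gamma T^2/2$. Suppose that $r'<T^2/4$. The first $\ell$ squares then exceed $2r'\ge Q+r'$ and are clipped, so the last is not. By (1) and Lemma 2(b), that square is at most
$$Q+\sqrt\gamma r'\le2\sqrt\gamma r'<\sqrt\gamma T^2/2,$$
a contradiction. Thus $r'\ge T^2/4$, and (5) gives $mQ\ge(\ell+\sqrt\gamma)T^2/4\ge zT^2/4$.

Since $\alpha$ lies within the range of the data, $|\psi_i|\le3T$. The remaining bound follows from (7). □

### A.2. Proof of Theorem 1 and its corollaries

*Proof of Theorem 1.* We work on the event that all samples are regular. By Lemma 2(c) and (A3),
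$$\tilde S_j^2\asymp\max_k\tilde Q_{jk}\ge c,\qquad t_j\asymp\frac{\sqrt n\,\max_{k,k'}|\tilde X_{jk}-\tilde X_{jk'}|}{\tilde S_j}.\tag{8}$$

For part 1, apply Lemma 3 to all variables and Lemma 4 to those in $\mathcal D$, with $\delta/(3K)$ in place of $\delta$. With probability at least $1-\delta$,
$$\max_{j\notin\mathcal D}t_j\le C\Lambda_*,\qquad\min_{j\in\mathcal D}t_j\ge c\sqrt nN/S_*-C\Lambda_*.$$
The claim follows by taking the constant in the theorem large enough.

For part 2, let $\mu_{j1}=N$ for $j\in\mathcal D$, with all other means zero. The noise coordinates are independent and have the form $\xi+J$. Here $\xi$ is uniform on $[-1,1]$, and $J$ is independent of $\xi$ and symmetric, with $\mathrm EJ^4\le2$. Such noise satisfies (A2), (A4) and (A5). For a variable chosen by inspecting only the jumps, $\bar\xi=O_P(n^{-1/2})$ in every class. Below, $M\ge2/c_1$ is a large constant depending on $\delta$.

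*Step 1.* We choose the noise outside $\mathcal D$ so that, with probability at least $1-\delta/3$,
$$\max_{j\notin\mathcal D}t_j\ge c\Lambda_*.\tag{9}$$

If $\max_ka_k\le\sqrt L$, take $J=0$. Cramér's theorem [12] states that a standardized sum of $m$ i.i.d. variables with a fixed bounded law exceeds $x$ with probability $\exp\{-(1+o(1))x^2/2\}$ when $1\ll x\ll\sqrt m$. Thus each variable has probability $p^{-1/2+o(1)}$ of having a sample mean above $\sqrt{L/(3n_1)}$ in class 1 and a negative sample mean in class 2. With probability tending to one, some irrelevant variable has both. Lemma 5(a) and (8) give (9).

Otherwise, consider the class maximizing $a_k$. Since $a>\sqrt L\ge\sqrt z$, we have $z>1$ and $p^{1/z}\ge n/z$. Let
$$T^4=\frac{np^{1/z}}{Mz},$$
and let $J$ equal each of $\pm T$ with probability $T^{-4}/2$, and zero otherwise. Then $nT^{-4}\le Mz^2/n\to0$. The probability that a variable has $\ell$ positive jumps in this class, and no other jump, is at least
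$$\frac12\binom m\ell(2T^4)^{-\ell}\ge\frac12\Big(\frac{c_1M}2\Big)^\ell p^{-\ell/z}\ge\frac{c_1M}{4p}.$$
Some irrelevant variable has this pattern with probability at least $1-e^{-c_1M/8}$. For the first such variable, Lemma 5(a,b) and (8) give $t_j\ge ca-O_P(1)$. This proves (9).

*Step 2.* We choose the noise on $\mathcal D$ so that, with probability at least $1-\delta/3$,
$$\min_{j\in\mathcal D}t_j\le C\sqrt nN/S_*+o(\sqrt L).\tag{10}$$

If $\max_kb_k\le1$, take $J=0$. Then $S_*\le2$, and any fixed relevant variable has $t_j\le C\sqrt nN+O_P(1)$.

Otherwise, consider the class maximizing $b_k$, for which $(q/\gamma)^{1/\nu}\ge n/z$. Let
$$T^4=\frac n{Mz}\Big(\frac q\gamma\Big)^{1/\nu}.$$
Use two mutually exclusive types of jump, each with a random sign. The first has size $T$ and probability $T^{-4}$. The second has size $\gamma^{1/4}T$ and probability $T^{-4}/\gamma$. Then $\mathrm EJ^4=2$ and $nT^{-4}/\gamma\le Mz^2/(n\gamma)\to0$.

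The probability that a variable has $\ell$ jumps of the first type and one of the second in this class, and no other jump, is at least
$$\frac1{2\gamma}\binom m\nu T^{-4\nu}\ge\frac1{2q}\Big(\frac{c_1M}2\Big)^\nu\ge\frac{c_1M}{4q}.$$
Some relevant variable has this pattern with probability at least $1-e^{-c_1M/4}$. For the first such variable, Lemma 5(a,c) and (8) give
$$\tilde S_j\ge cT\sqrt{z/n}\ge cS_*,\qquad t_j\le C\sqrt nN/S_*+C\sqrt z+O_P(1).$$
It remains to check that $z=o(L)$. This is clear if $z=1$. If $z>1$, condition (B) gives $\gamma\ge z/n$, so $q\ge(n/z)^\ell$ and $L\ge(z/2)\log(n/z)$. This proves (10).

When $N$ is at most a sufficiently small multiple of $N_*$, (9) and (10) show that some irrelevant variable has a larger statistic than some relevant one. No threshold then selects $\mathcal D$. □

*Proof of Corollaries 1–3.* For Corollary 1, $z_k=\gamma_k=1$ gives $a_k\le1$ and $b_k=(q/n)^{1/4}$.

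For Corollary 2, we have $b\le1$ if $z=1$, and $b^4\le(z/n)\sqrt{n/\gamma}=o(1)$ if $z>1$. Thus $S_*\asymp1$. If $L\le z\log(n/z)$, then $a^2\le z\le L$. Otherwise $a^2/L\le z/\{\gamma\log(n/z)\}$, and $\log(n/z)\asymp\log n$. This proves sufficiency. For necessity, take $p=\lceil n^{3z}\rceil$. Then $L=o(n)$, $a=z/\sqrt\gamma$ and $a^2/L\asymp z/(\gamma\log n)$.

For Corollary 3, (A3) follows from the law of large numbers. Only $O(n^{1/3})$ integers $n_k\in[c_1n,n]$ have $\gamma_k<n^{-2/3}$, and each has binomial probability $O(n^{-1/2})$. So, with probability tending to one, all $\gamma_k\ge n^{-2/3}$. This implies (B) and $\gamma_k^{-1/\lceil z_k\rceil}=O(1)$. Parts 1 and 2 follow by substituting $z_k=\log n+O(1)$ in $a_k$ and $b_k$.

In part 3, $n_k=e^\ell+e^{(1-\phi)\ell}+O_P(e^{\ell/2})$. With probability tending to one, $\ell_k=\ell$ and $\gamma_k\asymp n^{-\phi}$. Substitution in $a_k$ completes the proof. □

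### A.3. Proof of Theorems 2 and 3

For a random variable $Z$, let $\mathcal Q(Z,\lambda)=\sup_x\Pr(x\le Z\le x+\lambda)$.

**Proposition 1** (Kolmogorov–Rogozin; see [12]). *For independent $Z_j$, any $\lambda>0$ and an absolute constant $C$,*
$$\mathcal Q\Big(\sum_jZ_j,\lambda\Big)\le C\Big[\sum_j\{1-\mathcal Q(Z_j,\lambda)\}\Big]^{-1/2}.$$

*Proof of Theorem 2.* Since $\mathrm EJ^4=1$, the assumptions hold as in the proof of Theorem 1. All statements below about the training data hold with probability tending to one. As in Corollary 3, $\ell_k=\ell$ and $\gamma_k\asymp n^{-2/5}$. All samples are regular.

The relevant variables have no jumps, because $qn\cdot n^{-3}\to0$. By Lemma 5(a), Hoeffding's inequality and (8), there is a constant $C_1$ such that every $j\in\mathcal D$ satisfies
$$|\tilde X_{jk}-\mu_{jk}|\le n^{-1/2}\log n,\qquad\tilde S_j\asymp1,\qquad t_j\le C_1n^{1/6}.\tag{11}$$
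These bounds hold for both NSC and TF-RNSC.

Consider NSC, and write $N=n^{-1/3}$. By Corollary 1 it selects $\mathcal D$. By (11), its shrunken centroids on $\mathcal D$ equal $\mu_{jk}+o(N)$ uniformly. The difference of its two scores is therefore $\sum_{j\in\mathcal D}w_j(x_j-v_j)+o(1)$, where $w_j\asymp N$ and $v_j=(1/2+o(1))N$. In either class, this difference has a mean of the correct sign and of order $qN^2$, and variance $O(qN^2)$. Since $qN^2\to\infty$, Chebyshev's inequality shows that the error tends to zero.

Now consider TF-RNSC. Call an irrelevant variable *misleading* if it has exactly $\ell$ positive jumps in class 1, no other jump, and $|\bar\xi|\le n^{-1/3}$ in both classes. Given the labels, these events are independent across variables. Each has probability at least
$$\frac14\Big(\frac{n_1}{2\ell n^3}\Big)^\ell=\exp\{-(2+o(1))\log^2n\}.$$
Hence there are at least $n^5$ misleading variables. By Lemma 5(a,b) and (8), each satisfies
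$$\tilde X_{j1}-\tilde X_{j2}\ge cn^{-3/10},\qquad|\tilde X_{jk}|\le1/4,\qquad\tilde S_j\asymp1,\qquad t_j\ge cn^{1/5}.$$

Fix such training data. If $\Lambda\ge C_1n^{1/6}$, no relevant variable is selected. The prediction is then independent of the new label, and its error is $1/2$.

Suppose $\Lambda<C_1n^{1/6}$. For two classes, $|\tilde d_{j1}|=|\tilde d_{j2}|$, so shrinkage multiplies the centroid gap by $(1-\Lambda/t_j)_+$. Every misleading variable thus retains a gap of at least $n^{-1/2}$. Variable $j$ contributes
$$\Delta_j(x)=\frac2{\tilde S_j}\int_{\hat X_{j2}}^{\hat X_{j1}}\psi_h\Big(\frac{x-v}{\tilde S_j}\Big)\,dv$$
to the score difference. Put $\lambda=c\min(h,1)n^{-1/2}$ with $c$ small. For a misleading variable, $\Delta_j\ge\lambda$ on $[1/2,\infty)$ and $\Delta_j\le-\lambda$ on $(-\infty,-1/2]$. A new observation falls in each half-line with probability at least $1/5$.

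Let $Z$ be the total contribution of the irrelevant variables and the priors. It is independent of the new label, and Proposition 1 gives $\mathcal Q(Z,\lambda)\le Cn^{-5/2}$.

Except with probability $qn^{-3}$, the new observation has no jump on $\mathcal D$. The relevant variables then contribute at most $Cq\min(h,1)\le Cn^{3/2}\lambda$ in absolute value. The probability that $|Z|$ does not exceed this bound is $O(1/n)$. So, except with probability $O(1/n)$, the sign of $Z$ determines the prediction. The error is $1/2+O(1/n)$, uniformly in $\Lambda$ and $h$. □

*Proof of Theorem 3.* For part 1, fix a small $\eta\le c_2\sqrt{c_1}$. The constants $C$ and those in $O(\cdot)$ below do not depend on $\eta$. All samples may be assumed regular. Put
$$\tau=\eta\sqrt{n/L},\qquad G_j=\{i:|\varepsilon_{ij}|>\tau\},\qquad\varepsilon'_{ij}=\varepsilon_{ij}1\{i\notin G_j\}.$$
By Lemma 2(a), $G_j$ contains all clipped points. The binomial bound gives
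$$\Pr(|G_j|\ge\eta^2L)\le\Big(\frac{e\kappa^2L}{\eta^6n}\Big)^{\eta^2L}\le p^{-2},$$
so we may assume $|G_j|<\eta^2L$ for all $j$.

Let $\bar\varepsilon'_{jk}$ and $\bar\varepsilon'_j$ be the class and overall averages of $\varepsilon'_{ij}$. Let $s_{jk}^2=z_kr_{jk}^2/n_k\le\hat S_j^2/c_1$. By (4),
$$n_k(\tilde X_{jk}-\mu_{jk}-\bar\varepsilon'_{jk})=\sum_{i\in G_j\cap\mathcal C_k}(\psi_i+\tilde X_{jk}-\mu_{jk}).$$
Here $\sum_{i\in\mathcal C_k}\psi_i^2=n_ks_{jk}^2$, and $|\tilde X_{jk}-\mu_{jk}|\le Cs_{jk}$ by Lemma 2(a). The Cauchy–Schwarz inequality bounds the right side by $C\eta\sqrt{nL}\,\hat S_j$ in absolute value. The self-normalized statistic therefore equals
$$\frac{\sigma_j}{\hat S_j}(\theta_{jk}+\Xi_{jk})+O(\eta\sqrt L),\qquad\Xi_{jk}=\frac{\bar\varepsilon'_{jk}-\bar\varepsilon'_j}{m_k\sigma_j}.\tag{12}$$

The variable $\Xi_{jk}$ is a contrast of i.i.d. terms, so it is centered. Its variance is at most one, and its centered summands are bounded by $C\eta/\sqrt L$. Apply Bernstein's inequality with $x=(1+\eta)L$ and with $x=\log q+\eta^2L$. With probability tending to one,
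$$\max_{j,k}|\Xi_{jk}|\le(1+C\eta)\sqrt{2L},\qquad\max_{j\in\mathcal D,\,k}|\Xi_{jk}|\le\sqrt{2\log q}+C\eta\sqrt L.\tag{13}$$

We next bound $\hat S_j$ from below. Keeping only the points outside $G_j$ in (1) gives
$$s_{jk}^2\ge\frac1{n_k}\sum_{i\in\mathcal C_k}\varepsilon_{ij}'^2-2(\bar\varepsilon'_{jk})^2.$$
Since $|\mathrm E\varepsilon'_{ij}|\le U^2/\tau$, Bernstein's inequality gives $\max_{j,k}|\bar\varepsilon'_{jk}|=o_P(1)$. The first term on the right has mean at least $\sigma_j^2-\kappa^2/\tau^2$. By the lower-tail inequality for nonnegative summands [1], it falls $t$ below its mean with probability at most $\exp\{-n_kt^2/(2\kappa^2)\}$. Hence, with probability tending to one, $\hat S_j\ge(1-\eta)\sigma_j$ for all $j$.

We also claim that $\hat S_j\le(1+C\eta)\sigma_j$ for all $j\in\mathcal D$, with probability tending to one. If $q=o(n)$, this follows from (2) with $G=\emptyset$ and $t=\mu_{jk}$, Chebyshev's inequality and a union bound.

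In the other case, fix one variable and one class. Let $G=\{i:|\varepsilon_i|>(m/z)^{3/8}\}$. The binomial and Bernstein bounds give
$$\Pr(|G|\ge\eta z)\le\big(C\eta^{-1}\sqrt{z/m}\big)^{\eta z},$$
$$\Pr\Big\{\sum_{i\notin G}\varepsilon_i^2>(1+\eta)m\sigma^2\Big\}\le2\exp\{-c_\eta z(m/z)^{1/4}\},$$
where $c_\eta>0$. Both probabilities are $o(1/q)$, because $\log q=o\{z\log(m/z)\}$. Outside these events, (2) gives $(1-2\eta)zr^2\le(1+\eta)m\sigma^2$. This proves the claim.

By (12) and (13), every irrelevant variable now has statistic at most $(1+C\eta)\sqrt{2L}$. Every relevant variable has statistic at least $(1+\epsilon-C\eta)\sqrt{2L}$. Taking $\eta$ small proves part 1.

For part 2, define the unit vector $\mathbf w\in\mathbb R^n$ by $w_i=(1\{i\in\mathcal C_1\}/n_1-1/n)/m_1$. Draw $\mathcal D$ uniformly among sets of size $q$. Give the data columns in $\mathcal D$ the mean $\theta\mathbf w$, where $\theta=(1-\epsilon)\theta_*$, and give the others mean zero. With standard Gaussian noise, (A1)–(A5) hold for large $n$, and $\theta_0\ge\theta$.

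The Bayes rule for exact selection picks the $q$ largest values of $\sum_iw_iX_{ij}$. These values are independent, with law $N(\theta,1)$ on $\mathcal D$ and $N(0,1)$ elsewhere. Their minimum on $\mathcal D$ is $\theta-\sqrt{2\log q}+O_P(1)$, and their maximum outside $\mathcal D$ is $\sqrt{2\log p}+O_P(1)$. The Bayes rule thus succeeds with probability tending to zero, and no selector has a higher average success probability. □
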